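# Speed Versus Resilience to Inferential Attacks: Optimal Homogeneous Pooling Rules for Weak Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under log-linear social learning, one agent with a falsified likelihood function can mislead a network in every state without knowing which state is true. We ask how much protection a different way of pooling beliefs can offer. We consider all time-invariant, monotone, homogeneous, consensus-reaching rules that learn when unattacked. There are $H$ hypotheses and $N$ agents with independent, identically distributed observations, and each adversary applies a fixed fake likelihood to its own data. For weak signals, on every connected graph, we determine how many adversaries are needed to create a false consensus, with positive probability in every state, against the best rule of a given learning speed. The answer is exact to within $H+3$ agents, and power means attain it. With no speed requirement, the critical fraction is $1-(1+2\sin(\pi/H))^{-2}$, which equals $8/9$ for two hypotheses. For two hypotheses on the complete graph, the same trade-off holds for signals of any strength, up to a bounded number of agents.

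## 1. Introduction and related work

In *social learning* [3–6], agents alternate between a Bayesian update based on private data and a pooling of their neighbors' beliefs. Ntemos, Bordignon, Vlaski and Sayed [1, 2] studied *inferential attacks*, where adversaries run this protocol with fake likelihood functions. These adversaries do not know the true state, so the same fake model has to work in every state. For two hypotheses and log-linear pooling, [1] shows that this is hardly a handicap. One informative adversary suffices, provided its fake likelihoods may be extreme enough.

Log-linear pooling is only one of many rules that learn in a benign network. Broad classes of homogeneous rules, including power means, are treated in [6, 7]. The work [8] shows that arithmetic pooling learns more slowly than log-linear pooling. It also remarks that arithmetic pooling can be more robust, because no agent holds a veto. We are not aware of a result that quantifies this robustness under inferential attacks or identifies the most robust rule.

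Other defenses discard extreme messages on sufficiently connected graphs [9] or try to identify the malicious agents [10]. For a fusion center with known observation models, [11, 12] find the fraction of Byzantine sensors that makes the data useless. The work [13] finds the trade-off between error exponents with and without attackers who know the state. Our setting has private models and no fusion center, and the adversaries' ignorance is what limits them.

We address three questions. Can the pooling rule alone make ignorance costly for the adversaries? How many adversaries can the best rule withstand? How much learning speed must be given up in return?

We answer them for monotone, homogeneous, consensus-reaching rules and equally informed agents with weak independent signals. Consider two hypotheses. A single adversary who knows the state can defeat any such rule that learns. Adversaries who do not know it must make up about $8/9$ of the network to defeat arithmetic pooling with doubly stochastic weights, and no rule in the class does better. If a rule must retain a fraction $\kappa$ of the log-linear learning rate, the optimal threshold becomes $1-(3-2\kappa)^{-2}$. This vanishes at $\kappa=1$, so the fragility discovered in [1] is shared by every rule in the class that learns as fast as the log-linear one. We obtain the corresponding curve for every number of hypotheses.

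## 2. System Model

A set $\mathcal N=\mathcal N^n\cup\mathcal N^m$ of $N\ge2$ normal and malicious agents communicates over a connected undirected graph. The neighborhood $\mathcal N_k$ includes $k$. The true state $\theta^\star$ belongs to a set $\Theta$ of $H\ge2$ hypotheses. At time $i\geq1$, agent $k$ observes $\zeta_{k,i}\sim L_k(\cdot|\theta^\star)$ and updates its belief $\mu_{k,i}$. We abbreviate $L_k(\cdot|\theta)$ to $L_k(\theta)$.

**Assumption 1 (Independent observations).** The observations are independent across agents and over time. Every $L_k(\theta)$ is a positive probability mass function (PMF) on a finite alphabet. ∎

**Assumption 2 (Positive initial beliefs).** The initial beliefs are fixed and have positive entries. ∎

We call the model *common* if all agents have the same likelihood $L$ and the $H$ PMFs $L(\theta)$ are distinct. We call it *$\tau$-weak* if $|\log(L_k(\zeta|\theta)/L_k(\zeta|\theta'))|\le\tau$ for all $k,\zeta,\theta,\theta'$.

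## 3. Social Learning with Adversaries

The agents update their beliefs by

$$
\psi_{k,i}(\theta)=\frac{\widehat L_k(\zeta_{k,i}|\theta)\mu_{k,i-1}(\theta)}{\sum_{\theta'}\widehat L_k(\zeta_{k,i}|\theta')\mu_{k,i-1}(\theta')},\qquad
\mu_{k,i}(\theta)=\frac{F_k(\psi_i(\theta))}{\sum_{\theta'}F_k(\psi_i(\theta'))},\tag{1}
$$

where $\psi_i(\theta)=(\psi_{\ell,i}(\theta))_{\ell\in\mathcal N}$. Normal agents use $\widehat L_k=L_k$. An *attack* is a choice of $\mathcal N^m$ and of positive PMFs $\widehat L_k(\theta)$ for $k\in\mathcal N^m$. As in [1], these PMFs depend neither on time nor on $\theta^\star$. Unlike [1], we impose no floor on them, so they may be arbitrarily extreme even when the true model is weak.

**Assumption 3 (Pooling rule).** The map $F:(0,\infty)^N\to(0,\infty)^N$ does not depend on the observation model, and $F_k$ depends only on the coordinates in $\mathcal N_k$. Moreover:

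1. $F$ is nondecreasing in every coordinate.
2. $F(cx)=cF(x)$ for $c>0$, and $F(\mathbf 1)=\mathbf 1$.
3. For every $x$, the iterates $F^n(x)$ converge to a consensus vector $G(x)\mathbf 1$. ∎

No smoothness or symmetry is required, and different agents may pool differently. The main example is the *power-mean rule*

$$
F_k(x)=\Big(\sum_{\ell\in\mathcal N_k}a_{\ell k}x_\ell^p\Big)^{1/p},\qquad 0<p\le1.\tag{2}
$$

Here $A=[a_{\ell k}]$ is primitive and left-stochastic. Its Perron vector $u$, with $Au=u$ and $\sum_ku_k=1$, lists the agents' *centralities*. Arithmetic pooling is the case $p=1$, and the log-linear rule is the limit $p\to0$.

A rule is *consistent* if, for every common model and without adversaries, $\mu_{k,i}(\theta^\star)\to1$ almost surely (a.s.) for all $k$. A consistent rule is *$\kappa$-efficient*, for $0\le\kappa\le1$, if for every $\kappa'<\kappa$ there is a $\tau>0$ such that every $\tau$-weak common model without adversaries satisfies

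$$
\limsup_{i\to\infty}\frac1i\log\mu_{k,i}(\theta)\le-\kappa'D_{KL}(L(\theta^\star)\|L(\theta))\quad\text{a.s., for all }k\text{ and }\theta\ne\theta^\star.\tag{3}
$$

The log-linear rule is $1$-efficient [5], and $0$-efficiency is the same as consistency.

An attack *deceives* the network if, for every $\theta^\star$, there is a hypothesis $\sigma\ne\theta^\star$ such that, with positive probability, $\mu_{k,i}(\sigma)\to1$ for all $k$. The *breakdown number* $\mathcal B(F)$ is the least $b$ such that, for every $\tau>0$, some $\tau$-weak common model admits a deceiving attack with at most $b$ adversaries.

With $\omega=\exp(2\pi\sqrt{-1}/H)$, define

$$
\rho_H(p)\triangleq2p\big(p-\operatorname{Re}\omega+|p-\omega|\big),\qquad
\alpha_H(p)\triangleq\frac{\rho_H(p)}{1+\rho_H(p)}.\tag{4}
$$

Assumptions 1–3 are in force throughout. All proofs are in the appendices.

**Theorem 1 (Optimal trade-off for weak signals).** *For every connected graph, every $H\ge2$ and every $\kappa\in[0,1)$,*

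$$
\alpha_H(1-\kappa)N-4\ \le\ \max_{F\ \kappa\text{-efficient}}\mathcal B(F)\ \le\ \alpha_H(1-\kappa)N+H-1.\tag{5}
$$

*The power-mean rule with $p=1-\kappa$ and any doubly stochastic $A$ satisfies the lower bound.* ∎

The critical fraction does not depend on the topology. Two special cases are

$$
\alpha_2(p)=1-\frac1{(1+2p)^2},\qquad \alpha_H(1)=1-\frac1{(1+2\sin(\pi/H))^2}.
$$

We examine the two sides of (5) in turn.

### 3.1. Attack strategies against an arbitrary rule

**Theorem 2 (Attacks that no rule withstands).** *Let $F$ be $\kappa$-efficient, with $0\le\kappa\le1$, and let $\tau>0$. Each of the following holds for some $\tau$-weak common model.*

1. *At most $\alpha_H(1-\kappa)N+H-1$ adversaries can deceive the network.*
2. *If $H=2$, at most $8N/9+2$ adversaries can make all beliefs converge a.s. to the wrong hypothesis in both states.*
3. *Given any $\sigma\in\Theta$, one adversary can make all beliefs converge to $\sigma$ with positive probability.* ∎

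Part 3 describes the power of an adversary who knows $\theta^\star$ and can therefore pick $\sigma\neq\theta^\star$.

The idea behind part 1 is to place the hypotheses on a circle and push each state to the next one. The fake models are tuned so that the likelihood ratio of a randomly selected agent looks like honest evidence for the next hypothesis. An efficient rule is obliged to follow such evidence. This randomization is related to the permutation argument that Vovk and Wang [14] use to show that the arithmetic mean essentially dominates all symmetric ways of merging e-values.

For $H=2$ and $\kappa=0$, the fake likelihood ratio is approximately the *square root* of the inverted true ratio. The adversaries thus understate their evidence, whereas against log-linear pooling they exaggerate it.

### 3.2. Attack strategies against power-mean rules

A power mean with $p>0$ lets a nearly rejected hypothesis recover through whichever agent currently favors it. An adversary who does not know the state sometimes favors the truth by accident, and exaggeration amplifies these accidents. The next two results bound what any attack can achieve.

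#### 3.2.1. Weak signals

**Theorem 3 (Resilience on every graph).** *The rule (2) is $(1-p)$-efficient. Let $q=p(1-\max_ku_k)$. There are $C,\tau_0>0$, depending only on $A,p,H$, such that every deceiving attack on a $\tau$-weak common model with $\tau\le\tau_0$ satisfies*

$$
\sum_{k\in\mathcal N^m}u_k\ge\alpha_H(q)-C\tau.\tag{6}
$$

*If $H=2$ and the $\tau$-weak model is not necessarily common, deception requires*

$$
\sum_{k\in\mathcal N^m}u_kD_k\ge\big(4q(1+q)-C\tau\big)\sum_{k\in\mathcal N^n}u_kD_k,\tag{7}
$$

*where $D_k=D_{KL}(L_k(\theta_1)\|L_k(\theta_2))$.* ∎

Under arithmetic pooling with small centralities, (7) says that the adversaries need about eight times as much centrality-weighted information as the normal agents. Only their true information counts.

#### 3.2.2. Signals of arbitrary strength

**Theorem 4 (Resilience on the complete graph).** *Let $H=2$ and $a_{\ell k}=1/N$ for all $\ell,k$. There is an absolute constant $C$ such that, for every $p\in(0,1]$ and every common model, deceiving the rule (2) requires at least $\alpha_2(p)N-C$ adversaries.* ∎

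By Theorem 2, no $(1-p)$-efficient rule on any graph improves this guarantee by more than $C+1$ agents.

## 4. Numerical Examples

The table evaluates the critical fraction $\alpha_H(1-\kappa)$ from (4).

| Efficiency $\kappa$ | $H=2$ | $H=3$ | $H=4$ | $H=10$ |
|---|---|---|---|---|
| $0$ | 0.889 | 0.866 | 0.828 | 0.618 |
| $0.5$ | 0.750 | 0.699 | 0.618 | 0.262 |
| $0.9$ | 0.306 | 0.249 | 0.181 | 0.041 |
| $1$ | 0 | 0 | 0 | 0 |

With two hypotheses, giving up $21\%$ of the log-linear rate raises the critical fraction from zero to above one half. As $H$ grows, $\alpha_H(1)\sim4\pi/H$, while $\alpha_H(p)\sim4\pi^2p/((1-p)H^2)$ for fixed $0<p<1$.

Consider also the star of [1], with $15$ agents, uniform weights and four adversaries including the center. The center has centrality $15/43$ and each leaf has $2/43$. Under arithmetic pooling, $q=28/43$ and $\alpha_2(q)\approx0.811$. For sufficiently weak common models, deception therefore requires the center and at least ten leaves.

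## 5. Conclusions

For the rules in Assumption 3 and weak common models, we determined the trade-off between learning speed and resistance to deception in every state, and showed that power means attain it.

The guarantees exclude a false consensus in at least one state. They do not say that an attacked network learns the truth. They also rely on the attack model of [1], in which adversaries neither share observations nor revise their fake likelihoods. The optimal threshold for strong signals remains open when $H\ge3$ or the graph is not complete.

## Appendix A. Two lemmas

Products and exponentials of vectors are entrywise, and constants $C$ may change from line to line. Let $w_1,w_2,\dots$ be i.i.d. copies of a finitely valued random vector $w\in\mathbb R^N$, and set

$$X_0=\mathbf 1,\qquad X_i=F(e^{w_i}X_{i-1}).$$

By monotonicity and homogeneity, $\log\max_kX_{k,i}$ is subadditive over time blocks and $\log\min_kX_{k,i}$ is superadditive. By Kingman's subadditive ergodic theorem [15], $i^{-1}\log\max_kX_{k,i}$ converges a.s. and in mean to a constant $\Lambda(w)$. For every $n$,

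$$
\tfrac1n\mathbb E\log\min_kX_{k,n}\le\Lambda(w)\le\tfrac1n\mathbb E\log\max_kX_{k,n}.\tag{8}
$$

Also $\Lambda(w+c\mathbf 1)=\Lambda(w)+c$. For arithmetic pooling without adversaries, this exponent and such bounds appear in [8].

Fix a true state, an attack and a hypothesis $\sigma$. Write

$$
w_k^{\theta,\sigma}=\log\frac{\widehat L_k(\zeta_k|\theta)}{\widehat L_k(\zeta_k|\sigma)},\qquad x_{k,i}(\theta)=\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(\sigma)},\qquad M_i=\max_{k,\,\theta\ne\sigma}x_{k,i}(\theta).
$$

The event $\mathcal E=\{M_i\to0\}$ is convergence of all beliefs to $\sigma$. Call $\sigma$ *reachable* if some finite string of observation vectors has $\sum_i\max_kw^{\theta,\sigma}_{k,i}<0$ for all $\theta\ne\sigma$. In a common model without adversaries, every $\sigma$ is reachable: give all agents the same symbols, with frequencies close to $L(\sigma)$.

**Lemma 1 (Stability of a consensus).**

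(a) *Almost surely on $\mathcal E$, $i^{-1}\log\max_k\mu_{k,i}(\theta)\to\Lambda(w^{\theta,\sigma})$ for all $\theta\ne\sigma$. In particular, $\mathbb P(\mathcal E)>0$ implies $\Lambda(w^{\theta,\sigma})\le0$.*

(b) *If $\sigma$ is reachable and $\Lambda(w^{\theta,\sigma})<0$ for all $\theta\ne\sigma$, then $\mathbb P(\mathcal E)>0$, and $\mathcal E$ occurs a.s. on $\{\liminf_iM_i<\infty\}$.*

*Proof.* By (1),

$$
x_{k,i}(\theta)=\frac{F_k\big(e^{w_i^{\theta,\sigma}}x_{i-1}(\theta)\psi_i(\sigma)\big)}{F_k(\psi_i(\sigma))}.\tag{9}
$$

The entries of $\psi_i(\sigma)$ lie in $[(1+CM_{i-1})^{-1},1]$. Hence

$$
(1+CM_{i-1})^{-1}\le\frac{x_{k,i}(\theta)}{F_k\big(e^{w_i^{\theta,\sigma}}x_{i-1}(\theta)\big)}\le1+CM_{i-1}.\tag{10}
$$

On $\mathcal E$, the product of the first $i$ of these factors is $e^{o(i)}$. This proves (a).

For (b), choose $\gamma>0$ and $K\ge1$ such that, with probability at least $1/2$, the recursions driven by the $w^{\theta,\sigma}$ all satisfy $\max_kX_{k,i}\le Ke^{-2\gamma i}$ for every $i$. Choose $\varepsilon>0$ with $1+CK\varepsilon\le e^\gamma$. If $M_0\le\varepsilon$, induction with (10) gives $M_i\le K\varepsilon e^{-\gamma i}$ on that event.

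Next, (9) gives $\max_kx_{k,i}(\theta)\le\exp(\max_kw_{k,i}^{\theta,\sigma})\max_kx_{k,i-1}(\theta)$. Repeating the string in the definition of reachability therefore leads from $\{M\le R\}$ to $\{M\le\varepsilon\}$ in a number of steps that depends only on $R$. Thus the conditional probability of $\mathcal E$ given the past is at least some $c(R)>0$ whenever $M_i\le R$. This gives $\mathbb P(\mathcal E)>0$, and Lévy's zero–one law gives the last claim. ∎

Let $g_k(t)=\log G(1,\dots,e^t,\dots,1)$, with $e^t$ in position $k$. Note that $|g_k(t)|\le|t|$. For a random variable $W$, define

$$\Phi_p(W)=(1-p)\mathbb EW+p(\mathbb Ee^W-1).$$

**Lemma 2 (Sporadic evidence).** *Let $W,W_1,\dots,W_N$ be finitely valued.*

(a) *Let $w^\eta$ have independent entries, the $k$-th being a copy of $W_k$ with probability $\eta$ and $0$ otherwise. Then $\Lambda(w^\eta)/\eta\to\sum_k\mathbb Eg_k(W_k)$ as $\eta\to0$. If this limit is positive, there is an $n$ such that $\mathbb E\log\min_kX_{k,n}>0$ for all small $\eta$.*

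(b) *If $F$ is $\kappa$-efficient and $p'>1-\kappa$, then $\sum_k\mathbb Eg_k(W)\le\Phi_{p'}(W)$ whenever $\max|W|$ is small enough.*

(c) *If $F$ is consistent and $H=2$, then $\sum_k\mathbb Eg_k(-W)\ge1-\mathbb Ee^W$.*

*Proof.* (a) Fix $n$. Two or more copies are drawn in the first $n$ steps with probability $O(\eta^2)$, and $X_n=\mathbf 1$ if none is drawn. Therefore

$$
\mathbb E\log\max_\ell X_{\ell,n}=\eta\sum_{s=1}^n\sum_k\mathbb E\log\max_\ell F^s_\ell(1,\dots,e^{W_k},\dots,1)+O(\eta^2),
$$

and likewise with $\min$ in place of $\max$. Insert these expansions in (8) and divide by $\eta$. Let $\eta\to0$ and then $n\to\infty$, using $F^s(x)\to G(x)\mathbf 1$.

(b) We may assume $W\not\equiv0$. Take every $W_k$ distributed as $W$. Let $P$ be the law of an entry of $w^\eta$, and let $\lambda=1+\eta(\mathbb Ee^W-1)$. On the support of $P$, define a common model by

$$L(t|\theta^\star)=P(t),\qquad L(t|\theta)=e^tP(t)/\lambda,$$

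assigning distinct proper mixtures of these two PMFs to any other hypotheses. This model is $2\max|W|$-weak, and $w^{\theta,\theta^\star}$ has the law of $w^\eta-(\log\lambda)\mathbf 1$. Lemma 1(a) and (3), with $\kappa'=1-p'$, give

$$\Lambda(w^\eta)-\log\lambda\le(1-p')(\eta\,\mathbb EW-\log\lambda).$$

Divide by $\eta$ and apply (a).

(c) In the same model, $\Lambda(-w^\eta)+\log\lambda\ge0$. Otherwise Lemma 1(b) would give convergence to the wrong hypothesis with positive probability. Divide by $\eta$ and apply (a). ∎

## Appendix B. Proof of Theorem 2

**Part 1.** Put $p=1-\kappa$. Choose $\alpha\in(\alpha_H(p),1)$ with $\lfloor\alpha N\rfloor=\lfloor\alpha_H(p)N\rfloor$, and set $r=\alpha/(1-\alpha)$. By continuity, there is a $p'>p$ with $r>\rho_H(p')$.

*Step 1: a circular model.* Index the hypotheses by $j\in\mathbb Z_H$. For complex $\beta$ and small $\delta>0$, define PMFs on the $2H$-th roots of unity by

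$$P_j^\beta(z)=\frac{1+\delta\operatorname{Re}(\bar z\beta\omega^j)}{2H}.$$

The true model will use $\beta=1$, and the attack will send state $j-1$ to hypothesis $j$. By rotational symmetry, it is enough to treat $j=0$. For $1\le n<H$, let

$$W_n^\beta=\log\frac{P_n^\beta(z)}{P_0^\beta(z)},\qquad z\sim P^1_{-1}.$$

The uniform average of $\operatorname{Re}(\bar za)\operatorname{Re}(\bar zb)$ over $z$ is $\frac12\operatorname{Re}(a\bar b)$. Taylor expansion therefore gives

$$
\mathbb EW_n^\beta=\tfrac{\delta^2}2\operatorname{Re}[\beta\omega(\omega^n-1)]+O(\delta^3),\qquad
\mathbb E(W_n^\beta)^2=-\delta^2|\beta|^2\operatorname{Re}(\omega^n-1)+O(\delta^3),
$$

and hence

$$
\Phi_{p'}(W_n^\beta)=\tfrac{\delta^2}2\operatorname{Re}\big[(\beta\omega-p'|\beta|^2)(\omega^n-1)\big]+O(\delta^3).\tag{11}
$$

Choose $\beta$ with $\operatorname{Re}(\beta\omega)=1/(2p')$ and $\operatorname{Im}(\beta\omega)=-\operatorname{Im}(\omega)/r$. Then

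$$
(\omega-p')+r(\beta\omega-p'|\beta|^2)=\operatorname{Re}\omega-p'+\frac r{4p'}-\frac{p'(\operatorname{Im}\omega)^2}r.\tag{12}
$$

The right side is real, increases with $r>0$, and vanishes at $r=\rho_H(p')$. It is therefore positive.

Let $\overline W_n$ be distributed as $W_n^\beta$ with probability $\alpha$ and as $W_n^1$ otherwise. The functional $\Phi_{p'}$ is linear in the law, and $\operatorname{Re}(\omega^n-1)<0$. So (11) and (12) give $\Phi_{p'}(\overline W_n)<0$ for all $n$ once $\delta$ is small.

*Step 2: selecting the adversaries.* For $s\in[0,1]^N$, define the affine functions

$$T_n(s)=\sum_k\big[(1-s_k)\mathbb Eg_k(W_n^1)+s_k\mathbb Eg_k(W_n^\beta)\big].$$

For small $\delta$, Lemma 2(b) gives $T_n(\alpha\mathbf 1)\le\Phi_{p'}(\overline W_n)<0$. Minimize $\sum_ks_k$ over the polytope

$$\{s\in[0,1]^N:\ T_n(s)\le T_n(\alpha\mathbf 1),\ 1\le n<H\}.$$

An optimal vertex has $\sum_ks_k\le\alpha N$ and at most $H-1$ coordinates outside $\{0,1\}$. Its support, which we take as $\mathcal N^m$, has at most $\lfloor\alpha N\rfloor+H-1$ elements. Perturb the nonzero coordinates to rationals in $(0,1)$ with a common denominator $R$, keeping every $T_n(s)$ negative.

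*Step 3: the attack.* Under hypothesis $j$, each agent observes a blank symbol with probability $1-\eta$. Otherwise it observes $z\sim P_j^1$ together with an independent uniform label in $\{1,\dots,R\}$. This model is common, and it is $\tau$-weak for small $\delta$.

Adversary $k$ forms $\widehat L_k$ by replacing $P_j^1$ with $P_j^\beta$ on the labels $1,\dots,Rs_k$. By Lemma 2(a), the exponent of hypothesis $n$ against hypothesis $0$ is $\eta T_n(s)+o(\eta)$, which is negative for small $\eta$. All agents are honest on label $R$, so every hypothesis is reachable. Lemma 1(b) proves part 1.

**Part 2.** Since $F$ is $0$-efficient, we may run the construction with $p=1$ and $p'>1$. From $e^W-1\ge W$ we get $\mathbb Ee^{\overline W_1}-1\le\Phi_{p'}(\overline W_1)<0$. Define $T^-$ like $T_1$, with $-W_1^1$ and $-W_1^\beta$ in place of $W_1^1$ and $W_1^\beta$. Lemma 2(c) gives $T^-(\alpha\mathbf 1)>0$.

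Add the constraint $T^-(s)\ge T^-(\alpha\mathbf 1)$ in Step 2, and keep $T^-(s)>0$ in the perturbation. There are now at most $8N/9+2$ adversaries.

Let $\sigma$ be the wrong hypothesis, and let $X^-$ be the recursion driven by $w^{\sigma,\theta^\star}$. By Lemma 2(a), for small $\eta$ there are $n$ and $\gamma>0$ with $\mathbb E\log\min_kX^-_{k,n}=2\gamma$. For $H=2$, the update (1) is monotone in the odds $x_i(\theta^\star)$. We may therefore bound future odds from above by restarting from $M_i\mathbf 1$. Applying (10) with the two hypotheses exchanged shows that, whenever $M_i$ exceeds a large constant,

$$\log M_{i+n}-\log M_i\le\gamma-\log\min_kX^-_{k,n},$$

where $X^-$ is restarted at time $i$. Over successive blocks, the right sides are i.i.d. with mean $-\gamma$. The strong law of large numbers gives $\liminf_iM_i<\infty$ a.s., and Lemma 1(b) applies.

**Part 3.** Lemma 2(b), with a small constant $W=-t<0$, gives $\sum_kg_k(-t)<0$. Pick $k$ with $g_k(-t)<0$, and use the true model of Step 3. Agent $k$ keeps the true likelihoods on the blank symbol and on label $R$. For every $\theta\ne\sigma$, it sets $w_k^{\theta,\sigma}=t$ on label $R-1$ and $w_k^{\theta,\sigma}=-t$ on the remaining labels. Since $e^{-t}<1<e^t$, the mass of $\widehat L_k(\sigma)$ can be split between these two groups so that every $\widehat L_k(\theta)$ sums to one.

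As $R\to\infty$ and $\delta\to0$, the limit in Lemma 2(a) tends to $g_k(-t)<0$. Label $R$ again gives reachability, and Lemma 1(b) concludes the proof. ∎

## Appendix C. Proofs of Theorems 3 and 1

For the rule (2), the vector $Y_i=X_i^p$ obeys $Y_i=A^{\mathsf T}(e^{pw_i}Y_{i-1})$. Assumption 3 holds because $(A^{\mathsf T})^n\to\mathbf 1u^{\mathsf T}$.

### C.1. Efficiency

Consider a common model without adversaries, and let $w=w^{\theta,\theta^\star}$. We have

$$u^{\mathsf T}Y_i/u^{\mathsf T}Y_{i-1}=\sum_k\pi_ke^{pw_{k,i}}$$

for a probability vector $\pi$ determined by the past. For each fixed $\pi$, this sum has mean $\mathbb Ee^{pw_k}\le1$ and, by independence, is not constant. Jensen's inequality and compactness of the simplex give both $\Lambda(w)<0$ and $p\Lambda(w)\le\log\mathbb Ee^{pw_k}$.

The power mean lies between the geometric and arithmetic means. The second denominator in (1) is thus at most one, and

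$$\sum_ku_k\log\mu_{k,i}(\theta^\star)\ge\sum_ku_k\log\psi_{k,i}(\theta^\star).$$

The conditional mean of $\log(\psi_{k,i}(\theta^\star)/\mu_{k,i-1}(\theta^\star))$ is a KL divergence. As in the usual argument [4, 6], $-\sum_ku_k\log\mu_{k,i}(\theta^\star)$ is then a nonnegative supermartingale, so it is a.s. bounded. Lemma 1(b) with $\sigma=\theta^\star$ gives consistency.

For a $\tau$-weak model, $\mathbb Ee^{w_k}=1$ implies $D\triangleq-\mathbb Ew_k=\frac12(1+O(\tau))\mathbb Ew_k^2$. Hence

$$\Lambda(w)\le(\mathbb Ee^{pw_k}-1)/p=-(1-p+O(\tau))D.$$

Together with Lemma 1(a), this proves (3) for $\kappa=1-p$.

### C.2. A lower bound that is uniform over attacks

The next lemma uses the Gibbs variational inequality, a standard tool for directed polymers [16], with an explicit trial flow.

**Lemma 3 (Tilted observations).** *There are $C,\gamma_0>0$, depending only on $A$, with the following property. Let $w_k$ and $h_k$ be functions of $\zeta_k$, with $\mathbb Eh_k=0$ and $|h_k|\le\gamma\le\gamma_0$. Then*

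$$
\Lambda(w)\ge\sum_ku_k\Big(\mathbb E[(1+h_k)w_k]-\frac{1+C\gamma}{2q}\,\mathbb Eh_k^2\Big).\tag{13}
$$

*Proof.* Extend the observations to all integer times. Put $\tilde h_k=h_k/(1-u_k)$ and

$$\xi_i(k)=\tilde h_k(\zeta_{k,i})-\sum_\ell u_\ell\tilde h_\ell(\zeta_{\ell,i}).$$

Let $\Pi(\ell,k)=a_{\ell k}u_k$ and $\tilde A_{\ell k}=\Pi(\ell,k)/u_\ell$. Both $A^{\mathsf T}$ and $\tilde A$ are primitive and row-stochastic, with stationary law $u$. Since $u^{\mathsf T}\xi_i=0$, the series

$$\xi_i^-=\sum_{s\ge0}(A^{\mathsf T})^s\xi_{i-s},\qquad\xi_i^+=\sum_{s\ge0}\tilde A^s\xi_{i+s}$$

converge geometrically. Their entries are bounded by $C\gamma$ and have second moments at most $C\sum_k\mathbb Eh_k^2$. For small $\gamma$, define the positive PMFs

$$
\varphi_i(\ell,k)=\Pi(\ell,k)\big(1+\xi_i^-(\ell)+\xi_{i+1}^+(k)\big),\qquad
\nu_i(k)=u_k\big(1+\xi_i^-(k)+\xi_i^+(k)-\xi_i(k)\big).
$$

We have $\tilde A\xi^+_{i+1}=\xi^+_i-\xi_i$ and $A^{\mathsf T}\xi_i^-=\xi^-_{i+1}-\xi_{i+1}$. So, for every realization, the two marginals of $\varphi_i$ are $\nu_i$ and $\nu_{i+1}$.

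Apply Jensen's inequality to $\log Y_{k,i}=\log\sum_\ell a_{\ell k}e^{pw_{\ell,i}}Y_{\ell,i-1}$, using the weights $\varphi_i(\ell,k)/\nu_{i+1}(k)$. Averaging over $k\sim\nu_{i+1}$ yields

$$
\nu_{i+1}^{\mathsf T}\log Y_i-\nu_i^{\mathsf T}\log Y_{i-1}\ge p\,\nu_i^{\mathsf T}w_i-D_{KL}(\varphi_i\|\Pi)+D_{KL}(\nu_{i+1}\|u).
$$

The left side telescopes and the right side is stationary. Thus $p\Lambda(w)$ is at least the mean of the right side, which we now compute.

By independence, $\mathbb E[\nu_i(k)\mid\zeta_{k,i}]=u_k(1+h_k(\zeta_{k,i}))$. Hence, exactly,

$$\mathbb E\,\nu_i^{\mathsf T}w_i=\sum_ku_k\mathbb E[(1+h_k)w_k].$$

For the divergences, use $(1+t)\log(1+t)=t+t^2/2+O(|t|^3)$ and write $\|x\|_u^2=\sum_ku_kx_k^2$. The vectors $\xi_i$ are centered and independent over time. Up to errors $O(\gamma\sum_k\mathbb Eh_k^2)$, we obtain

$$
\mathbb ED_{KL}(\varphi_i\|\Pi)=\tfrac12\mathbb E\big(\|\xi_0^-\|_u^2+\|\xi_0^+\|_u^2\big),
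$$

$$
\mathbb ED_{KL}(\nu_{i+1}\|u)=\tfrac12\mathbb E\big(\|\xi_0^-\|_u^2+\|\xi_0^+\|_u^2-\|\xi_0\|_u^2\big).
$$

Their difference is $\frac12\mathbb E\|\xi_0\|_u^2=\sum_ku_k\mathbb Eh_k^2/(2(1-u_k))$. Divide by $p$ and use $p(1-u_k)\ge q$. ∎

The error term in (13) does not involve $w$. We will choose the tilts so that the fake likelihoods cancel exactly.

### C.3. Proof of (6) and (7)

A deceiving attack assigns to each state a different limiting hypothesis. This map has a cycle $(\theta_j)_{j\in\mathbb Z_m}$, with $2\le m\le H$, in which state $\theta_{j-1}$ leads to $\theta_j$. For $n\ge1$, let $\Lambda_{j,n}$ denote $\Lambda(w^{\theta_{j-n},\theta_j})$ under $\theta^\star=\theta_{j-1}$. Lemma 1(a) gives $\Lambda_{j,n}\le0$. When $m$ divides $n$, this holds trivially with equality.

*Step 1: weights for these inequalities.* Define $c_n$ by

$$
d(z)\triangleq\frac{1-z}{\sqrt{1-qz}}=1-\sum_{n\ge1}c_nz^n.
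$$

The Taylor coefficients $b_n$ of $(1-qz)^{-1/2}$ decrease strictly from $1$ to $0$. Thus $c_n=b_{n-1}-b_n>0$ and $\sum_nc_n=1$. In particular, $\operatorname{Re}d(z)>0$ when $|z|=1$ and $z\ne1$.

For such $z$, we have $d(z)^2(q-\bar z)=|1-z|^2$. This number is positive, so it equals $|d(z)|^2|q-z|$. The identity $2\operatorname{Re}(d)\operatorname{Re}(d\lambda)=\operatorname{Re}(d^2\lambda)+|d|^2\operatorname{Re}\lambda$, with $\lambda=q-\bar z$, then gives

$$
\operatorname{Re}[d(z)(q-\bar z)]=2q\big(q-\operatorname{Re}z+|q-z|\big)\,\frac{|d(z)|^2}{4q\operatorname{Re}d(z)}.\tag{14}
$$

The factor $2q(q-\operatorname{Re}z+|q-z|)$ decreases with $\operatorname{Re}z$. At every $m$-th root of unity $z\ne1$, it is therefore at least $\rho_H(q)$.

*Step 2: notation for one agent.* Fix $k$. Let $\bar P$ be the average of $L_k(\theta_j)$ over the cycle, and put

$$v_j=L_k(\theta_j)/\bar P-1,\qquad f_j=\log(\widehat L_k(\theta_j)/\bar P).$$

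Then $|v_j|\le C\tau$, $\mathbb E_{\bar P}v_j=0$ and $\sum_jv_j=0$. On sequences of functions, use the inner product $\langle v,f\rangle=\sum_j\mathbb E_{\bar P}[v_jf_j]$. Define $(Sv)_j=v_{j-1}$, $\Delta_n=S^n-I$ and $\mathsf D=d(S)$, so that

$$\sum_nc_n\Delta_n=-\mathsf D,\qquad\sum_nc_n\Delta_n^*\Delta_n=\mathsf D+\mathsf D^*.$$

Let $v^{(z)}$ be the component of $v$ in the complex eigenspace of $S$ with eigenvalue $z$. Since $v^{(1)}=0$, the quantity

$$J_k=\sum_{z^m=1,\ z\ne1}\frac{|d(z)|^2}{4q\operatorname{Re}d(z)}\|v^{(z)}\|^2$$

is comparable to $\|v\|^2$, with constants that depend only on $q$ and $H$.

*Step 3: choice of tilts.* Set

$$
t=\begin{cases}qv,&k\in\mathcal N^n,\\(\mathsf D+\mathsf D^*)^{-1}\mathsf D^*Sv,&k\in\mathcal N^m,\end{cases}
$$

where the inverse acts on sequences that sum to zero. Each $t_j$ is a real linear combination of the entries of $v$, with bounded coefficients. To bound $\Lambda_{j,n}$, use Lemma 3 with

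$$h_k=(\Delta_nt)_j/(1+v_{j-1}).$$

This tilt has mean zero under $L_k(\theta_{j-1})$ and satisfies $|h_k|\le C\tau$. Multiply (13) by $c_n$ and sum over $j$ and $n$. The coefficient of $u_k$ is at least

$$
\sum_nc_n\Big(\langle1+Sv+\Delta_nt,\Delta_nf\rangle-\frac{1+C\tau}{2q}\|\Delta_nt\|^2\Big).
$$

Since $\langle1,\Delta_nf\rangle=0$, this equals

$$
\big\langle(\mathsf D+\mathsf D^*)t-\mathsf D^*Sv,\ f\big\rangle-\frac{1+C\tau}{2q}\big\langle t,(\mathsf D+\mathsf D^*)t\big\rangle.\tag{15}
$$

For a malicious agent, the first term vanishes whatever $f$ is, and (15) equals $-(1+C\tau)J_k$.

For a normal agent, $f=\log(1+v)=v+O(\tau|v|)$. Up to an error $O(\tau\|v\|^2)$, (15) then equals

$$
\langle\mathsf Dv,(qI-S)v\rangle=\sum_z\operatorname{Re}[d(z)(q-\bar z)]\,\|v^{(z)}\|^2,
$$

which is at least $\rho_H(q)J_k$ by (14). Consequently,

$$
0\ge\sum_{j,n}c_n\Lambda_{j,n}\ge(\rho_H(q)-C\tau)\sum_{k\in\mathcal N^n}u_kJ_k-(1+C\tau)\sum_{k\in\mathcal N^m}u_kJ_k.
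$$

In a common model, all $J_k$ are equal and positive, which gives (6). If $H=2$, then $J_k$ is a fixed multiple of $\|v\|^2=(1+O(\tau))D_k$ and $\rho_2(q)=4q(1+q)$, which gives (7). ∎

### C.4. Proof of Theorem 1

The upper bound is part 1 of Theorem 2. For the lower bound, every connected undirected graph supports a primitive doubly stochastic $A$, for example the Metropolis weights. Then $u_k=1/N$ and $q=p(1-1/N)$. Letting $\tau\to0$ in (6) gives $\mathcal B(F)\ge\alpha_H(q)N$.

From (4), $\rho_H'(s)\le\rho_H(s)/s+4s$. For $s\in[q,p]$ we have $s\ge p/2$, so

$$p\,\alpha_H'(s)\le\frac{2\rho_H(s)+4}{(1+\rho_H(s))^2}\le4.$$

Since $p-q=p/N$, it follows that $\alpha_H(q)\ge\alpha_H(p)-4/N$. ∎

## Appendix D. Proof of Theorem 4

All constants here are absolute. We may assume that $N$ is large. We may also assume $|\mathcal N^n|\ge N/9$, because $\alpha_2(p)\le8/9$. Put $K=1000$, $\varepsilon=400/N$ and $\rho=\rho_2(p)=(1+2p)^2-1\le8$.

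*Step 1: a necessary condition in each state.* Fix $\theta^\star$ and let $\sigma$ be the other hypothesis. Define

$$Z_k=\min\{\exp(pw_k^{\theta^\star,\sigma}),K\},\qquad S=\frac1N\sum_kZ_k.$$

With uniform weights, $p\Lambda(w)=\mathbb E\log(N^{-1}\sum_ke^{pw_k})$. Deception and Lemma 1(a) give $\mathbb E\log S\le0$, and hence $\mathbb E[1/S]\ge1$.

Let $S^{(k)}$ and $S_{-k}$ be obtained from $S$ by replacing $Z_k$ with $\mathbb EZ_k$ and with $0$, respectively. By independence, $\mathbb E[(\mathbb EZ_k-Z_k)/S^{(k)}]=0$. Therefore

$$
\mathbb ES-1\le\mathbb E\frac{\mathbb ES-S}S=\frac1{N^2}\sum_k\mathbb E\frac{(Z_k-\mathbb EZ_k)^2}{S\,S^{(k)}}\le\frac1{N^2}\sum_k\mathbb E(Z_k-1)^2\;\mathbb ES_{-k}^{-2}.
$$

Every normal agent has $\mathbb E[1/Z_\ell]\le1+1/K\le2$. Choose two disjoint groups of at least $N/20$ normal agents other than $k$, and let $S'$ and $S''$ be their contributions to $S$. By convexity, $\mathbb E[1/S']$ and $\mathbb E[1/S'']$ are at most $40$. Since $S_{-k}^2\ge4S'S''$, independence gives $\mathbb ES_{-k}^{-2}\le400$. Thus

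$$
\sum_k\mathbb E\big[(Z_k-1)-\varepsilon(Z_k-1)^2\big]\le0.\tag{16}
$$

*Step 2: adding the two states.* For each symbol $\zeta$, write $L(\zeta|\theta_1)=\lambda_\zeta e^{y_\zeta}$ and $L(\zeta|\theta_2)=\lambda_\zeta e^{-y_\zeta}$. Let $t_{k,\zeta}=p\log(\widehat L_k(\zeta|\theta_1)/\widehat L_k(\zeta|\theta_2))$, and define

$$
\phi(t)=(\min\{e^t,K\}-1)-\varepsilon(\min\{e^t,K\}-1)^2,\qquad\Psi(y,t)=e^y\phi(t)+e^{-y}\phi(-t).
$$

Adding (16) over the two states gives

$$\sum_k\sum_\zeta\lambda_\zeta\Psi(y_\zeta,t_{k,\zeta})\le0.\tag{17}$$

Let $\chi(y)=2(\cosh y-1)$ for $|y|\le3$, and $\chi(y)=e^{|y|}$ otherwise. We claim that

$$
\Psi(y,2py)\ge(1-C\varepsilon)\rho\,\chi(y),\qquad\Psi(y,t)\ge-(1+C\varepsilon)\chi(y)\quad\text{for all }t.\tag{18}
$$

Since $\Psi(-y,-t)=\Psi(y,t)$, it suffices to treat $y\ge0$.

*Step 3: the first bound in (18).* The case $y=0$ is trivial. Let $y>0$, $t=2py$ and $Z=\min\{e^t,K\}$, and let $\Psi_0$ be the value of $\Psi$ with $\varepsilon=0$. If $e^t\le K$, comparing power series gives

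$$\Psi_0=2\cosh((1+2p)y)-2\cosh y\ge\rho\,y\sinh y\ge\rho\,\chi(y).$$

If $e^t>K$, then $\Psi_0\ge(K-2)e^y\ge\rho\,\chi(y)$. In both cases $0\le1-e^{-t}\le Z-1$, so

$$\Psi_0\ge2(Z-1)\sinh y,\qquad\Psi_0-\Psi\le2\varepsilon(Z-1)^2\cosh y.$$

Because $Z\le e^{2y}$, we have $(Z-1)\coth y\le Z+1\le K+1$. Hence $\Psi\ge(1-(K+1)\varepsilon)\Psi_0$.

*Step 4: the second bound in (18).* Suppose first that $|t|\le\log K$. Put $U=\cosh(y+t)-1$, $V=\cosh y-1$ and $T=\cosh t-1$. Direct calculation gives

$$\Psi/2=U-V-2\varepsilon T(1+U).$$

Here $T\le K$ and $T\le Ct^2\le4C(U+V)$. For small $\varepsilon$, it follows that $\Psi\ge-2(1+C\varepsilon)V\ge-(1+C\varepsilon)\chi(y)$.

If $|t|>\log K$, then $\phi(|t|)\ge900$ for small $\varepsilon$, and $\phi(-|t|)\ge-(1+\varepsilon)$. Thus $\Psi\ge900e^{-y}-(1+\varepsilon)e^y$. This is nonnegative for $y\le3$ and at least $-(1+\varepsilon)\chi(y)$ for $y>3$.

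*Step 5: conclusion.* Normal agents have $t_{k,\zeta}=2py_\zeta$. Also $\sum_\zeta\lambda_\zeta\chi(y_\zeta)>0$, because $L(\theta_1)\ne L(\theta_2)$. So (17) and (18) give

$$(1-C\varepsilon)\rho\,|\mathcal N^n|\le(1+C\varepsilon)|\mathcal N^m|.$$

Since $\varepsilon N=400$ and $\rho\le8$, we conclude that $|\mathcal N^m|\ge\rho N/(1+\rho)-C$. ∎
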